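# THE OVERSMOOTHING DEPTH OF SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many layers of residual softmax attention a set of tokens can survive before collapsing. The values are the identity, and the query–key matrix is arbitrary and shared across layers. Let $\kappa$ be the spread of the scores, and let $\Gamma\le\kappa$ be the largest squared distance in the possibly indefinite metric defined by their symmetric part. Over all sequence lengths and dimensions, the worst-case depth has exact order
$$\frac{e^{\Gamma/2}}{1+\Gamma}+\frac{\kappa}{\log(2+\kappa)},$$
whereas earlier general bounds are exponential in $\kappa$. We also find the sharp constant in the first term. Thus only the metric part of a head can postpone oversmoothing exponentially. The proof introduces a Lyapunov function for non-symmetric attention, the maximum cycle mean of the score, and shows that a head dissipates its own circulation. With layer-dependent weights, several heads, or normalization in a hemisphere, the depth is still $O(e^{\Gamma/2}+\kappa^3)$.

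## 1 INTRODUCTION

Attention layers average tokens, and repeated averaging makes them indistinguishable. This is known as oversmoothing or rank collapse. It is doubly exponential for pure attention once the scores are small (Dong et al., 2021), and exponential under much weaker hypotheses (Wu et al., 2023; 2024). To our knowledge, however, every rate known for arbitrary weights is exponentially small in the size of the scores. This includes the rates obtained from Birkhoff's contraction coefficient (Birkhoff, 1957) and from products of layerwise Dobrushin coefficients (Biccari et al., 2026).

Some exponential delay is real. For symmetric positive definite query–key matrices, separated clusters persist for exponentially long times (Geshkovski et al., 2024; Alcalde et al., 2026). Trained matrices are far from symmetric, though, and asymmetry can destroy the gradient structure behind much of this theory (Lin & Chang, 2026). It is therefore natural to ask which part of a general head is responsible for the delay.

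The normal form of Anonymous (2026) makes this question precise. It writes each head uniquely as
$$A=\operatorname{softmax}_j(\log K+\zeta+1\beta^\intercal),$$
with a symmetric metric term $\log K$, a skew-symmetric circulation $\zeta$, and a key offset $\beta$. That work guarantees a smoothing rate that is exponentially small in the spread of $\log K+\zeta$, so metric and circulation enter on the same footing. For a single layer this cannot be avoided, because either term can make two rows of $A$ nearly disjoint.

We show that the two terms behave very differently over many layers. A metric can keep tokens apart while they stand still. Circulation keeps them apart only by moving them, and a skip connection makes that motion dissipative.

Our results are as follows. **(1)** The maximum cycle mean of the score is a Lyapunov function with a quantitative decay rate, for every query–key matrix (Theorem 3.1). Consequently the circulation falls to the size of the metric within $O(\kappa/\log\kappa)$ layers (Theorem 3.2). **(2)** After a polynomial transient, tokens mix at a rate guaranteed by the metric alone, even when the weights change with depth (Theorem 3.3 and Corollary 4.2). **(3)** Together with matching examples, these facts give the exact order of the oversmoothing depth (Theorem 3.4) and its sharp low-temperature asymptotics for each matrix whose symmetric part has a positive eigenvalue (Corollary 4.1). All proofs are in Appendix A.

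## 2 THE PROBLEM SETTING

Let $F^0\in\mathbb R^{V\times n}$ have rows $f_1^0,\dots,f_V^0$, called tokens, which are not all equal. Fix $\tau\in(0,1)$, a matrix $W\in\mathbb R^{n\times n}$, and arbitrary key biases $b_\ell\in\mathbb R^V$. We study the network
$$F^{\ell+1}=M_\ell F^\ell,\qquad M_\ell=(1-\tau)I+\tau A_\ell,\qquad A_\ell=\operatorname{softmax}_j\big(F^\ell W(F^\ell)^\intercal+1b_\ell^\intercal\big).\tag{1}$$
This is the Euler scheme for the advection-diffusion equation $\dot F=(A-I)F$ of Anonymous (2026). It is also the rescaled residual layer of Alcalde et al. (2026), where $\tau=\frac12$ corresponds to $F+AF$. With $\delta(F)=\max_{i,j}|f_i-f_j|$, the *oversmoothing depth* is
$$T=\min\{L:\delta(F^L)\le\tfrac12\delta(F^0)\}.$$
Constants denoted $C$, and implied constants, depend only on $\tau$ unless stated otherwise.

**Height and Spread.** Write $W=S+B$ with $S$ symmetric and $B$ skew-symmetric. If $H$ is the matrix of centered tokens, the normal coordinates are $\log K=HSH^\intercal$ and $\zeta=HBH^\intercal$. Define the *metric height* and the *spread* by
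$$\Gamma(F)=\max\,(x-y)^\intercal S(x-y),\qquad \kappa(F)=\max\,(x-y)^\intercal W(x'-y'),$$
where all points range over the convex hull $\operatorname{conv}F$ of the tokens. The height depends only on $\log K$. The spread depends only on $\log K+\zeta$, and is within a factor of two of the spread used by Anonymous (2026). We have
$$0\le\Gamma\le\kappa\le\|W\|\delta^2,\qquad \Gamma\le\max(\lambda_{\max}(S),0)\,\delta^2,\qquad|\zeta_{ij}|\le\kappa.$$
The height also bounds the metric invariant
$$G_{ij}=\log\frac{A_{ii}A_{jj}}{A_{ij}A_{ji}}=(f_i-f_j)^\intercal S(f_i-f_j).$$
Birkhoff's bound gives $T=O(e^{\kappa/2})$. This has the right exponent when $W$ is symmetric positive semidefinite, since then $\kappa=\Gamma$. In general, $\kappa$ can be arbitrarily large while $\Gamma=0$.

**Rollout and Overlap.** For probability vectors, let $\mathrm{TV}(p,q)=\frac12\sum_k|p_k-q_k|$. Their *overlap* is $\mathrm{ov}(p,q)=\sum_k\min(p_k,q_k)=1-\mathrm{TV}(p,q)$. For a row-stochastic matrix $P$ with rows $P_i$, let $\mathrm{Dob}(P)=\max_{i,j}\mathrm{TV}(P_i,P_j)$. Since $p-q$ is $\mathrm{TV}(p,q)$ times a difference of probability vectors,
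$$\delta(PF)\le\mathrm{Dob}(P)\,\delta(F),\qquad\Gamma(PF)\le\mathrm{Dob}(P)^2\,\Gamma(F),\qquad\kappa(PF)\le\mathrm{Dob}(P)^2\,\kappa(F).\tag{2}$$
In particular, all three quantities are nonincreasing along (1). The *rollout* $P^\ell=M_{\ell-1}\cdots M_0$ satisfies $F^\ell=P^\ell F^0$.

We use two known inequalities (Bretagnolle & Huber, 1979; Gilardoni, 2006). For $x\ge0$, put $\gamma(x)=1-t$, where $t\in[0,1)$ solves $2t\log\frac{1+t}{1-t}=x$.

**Lemma 2.1.** *Positive probability vectors satisfy*
$$\mathrm{ov}(p,q)\ge\tfrac12e^{-\mathrm{KL}(p\|q)},\qquad \mathrm{ov}(p,q)\ge\gamma\big(\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\big).$$
*The function $\gamma$ is decreasing, $\gamma(x)\ge\frac12e^{-x/2}$, and $\gamma(x)\sim2e^{-x/2}$ as $x\to\infty$.*

The next lemma says that, given a skip connection, attending to distant tokens costs entropy. It adapts the convex comparison functions used for products of stochastic matrices (Touri & Nedić, 2014).

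**Lemma 2.2.** *Let $M,A,Q$ be row-stochastic, with $M\ge\rho I+\tau A$ entrywise for some $\rho,\tau>0$. Let $\mu$ be a probability vector for which each $h(Q)_i=\mathrm{KL}(Q_i\|\mu)$ is finite, and put $v_i=\sum_kA_{ik}\mathrm{TV}(Q_i,Q_k)$. Then*
$$h(MQ)_i\le[Mh(Q)]_i-2\rho\tau\,v_i^2 .$$

## 3 THE OVERSMOOTHING DEPTH OF SOFTMAX ATTENTION

**Circulation Dissipates.** Call a probability distribution $\pi$ on pairs $(i,j)$ *balanced* if its two marginals agree. The *maximum cycle mean* of a matrix $a$ (Karp, 1978) is
$$\Lambda(a)=\max_{\pi\text{ balanced}}\sum_{i,j}\pi_{ij}a_{ij}=\min_{u\in\mathbb R^V}\max_{i,j}\,(a_{ij}+u_j-u_i),\tag{3}$$
where the second equality is linear programming duality. For skew-symmetric $a$, this is the sup-norm distance to the exact cochains, so it measures circulation. For $z\in\operatorname{conv}F^0$, let $\Lambda_\ell(z)$ be the maximum cycle mean of the recentered score $(f_i^\ell-z)^\intercal W(f_j^\ell-z)$.

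**Theorem 3.1.** *Let $\Gamma=\Gamma(F^0)$ and $z\in\operatorname{conv}F^0$. The sequence $\psi_\ell=\Lambda_\ell(z)-\Gamma$ is nonincreasing along (1). Whenever $\psi_\ell\ge0$,*
$$\psi_{\ell+1}\le\psi_\ell-\tfrac14\tau^2(1-\tau)\log(1+\psi_\ell).$$

The proof uses the cyclic monotonicity of the softmax. It is related in spirit to the gap functions for best-response and logit dynamics in stable games (Hofbauer & Sandholm, 2009). Here the steps have fixed size, the keys themselves move, and $S$ may have any signature.

The cycle means control the whole score, which gives the first bound below. The second follows from Lemma 2.2.

**Theorem 3.2.** *Let $\Gamma=\Gamma(F^0)$ and $\kappa=\kappa(F^0)$, and put*
$$D(\kappa,V)=1+\min\Big\{\frac{\kappa}{\log(2+\kappa)},\ \log V\,\log(2+\kappa)\Big\}.$$
*For all $L\ge C\,D(\kappa,V)$, the head at layer $L$ satisfies $|\zeta_{ij}|\le\kappa(F^L)\le12(\Gamma+1)$.*

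Anonymous (2026) showed that $\zeta$ becomes small once the tokens have collapsed. Theorem 3.2 needs no collapse: for large $\Gamma$, the tokens may stay apart for exponentially many further layers.

**The Metric Sets the Rate.** Combining Theorem 3.2 with Birkhoff's bound would give only $e^{6\Gamma}$. The correct exponent comes from a second argument, which does not require shared weights or dot-product scores.

**Theorem 3.3.** *Let $A_\ell$ be positive row-stochastic matrices, and let $M_\ell\ge\rho I+\tau A_\ell$ be row-stochastic, with $\rho,\tau>0$. Put $P^\ell=M_{\ell-1}\cdots M_0$ and $d_\ell(k,l)=\mathrm{TV}(P_k^\ell,P_l^\ell)$. Suppose that for some $\Gamma\ge0$ and $\kappa\ge1$, each $A=A_\ell$ satisfies*
$$\log\frac{A_{ii}A_{jj}}{A_{ij}A_{ji}}\le\Gamma,\qquad\log\frac{A_{ik}A_{jl}}{A_{il}A_{jk}}\le\kappa\,d_\ell(k,l)\qquad\text{for all }i,j,k,l.\tag{4}$$
*Let $0<\varepsilon\le1$, $0<p\le\gamma(\Gamma+\varepsilon)$, and $L_0=\lceil\tau^{-1}\log(4\kappa/\varepsilon)\rceil$. Then for $L\ge L_0$,*
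$$\mathrm{Dob}(P^L)\le(1-\tau p)^{L-L_0}+\frac{8p\kappa^3}{\rho\varepsilon^2}.\tag{5}$$
*Consequently, there is an absolute constant $C_0$ such that for all $L$,*
$$\mathrm{Dob}(P^L)\le2^{-\lfloor L/L_*\rfloor},\qquad L_*=\Big\lceil\frac{C_0}{\tau}\Big(e^{\Gamma/2}+\frac{\kappa^3}{\rho}\Big)\Big\rceil.\tag{6}$$

For the network (1), the second logarithm in (4) equals $(f_i^\ell-f_j^\ell)^\intercal W(f_k^\ell-f_l^\ell)$. Hence (4) holds whenever $\Gamma\ge\Gamma(F^0)$ and $\kappa\ge\kappa(F^0)$.

The proof is a dichotomy. If two tokens attend only to keys near themselves, the symmetrized divergence between their rows is at most about $G_{ij}$, so the rows overlap. Otherwise they spend entropy, and the total supply is at most $\kappa$, however many tokens there are.

**The Depth Law.** For $0\le\Gamma\le\kappa$, let $T^*(\Gamma,\kappa)$ be the supremum of $T$ over all $V$, $n$, $W$, biases, and inputs with $\Gamma(F^0)\le\Gamma$ and $\kappa(F^0)\le\kappa$.

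**Theorem 3.4.** *For each $\tau\in(0,1)$,*
$$T^*(\Gamma,\kappa)\asymp\frac{e^{\Gamma/2}}{1+\Gamma}+\frac{\kappa}{\log(2+\kappa)},$$
*and the lower bound holds without biases. More precisely, every network in this class satisfies*
$$T\le(1+r(\Gamma))\,\frac{e^{\Gamma/2}}{2\tau(1+\Gamma)}+C\,D(\kappa,V),\tag{7}$$
*where $r$ is a bounded function depending only on $\tau$, with $r(\Gamma)\to0$ as $\Gamma\to\infty$. The constant $1/(2\tau)$ is optimal.*

*Remark 3.5.* The proof of (7) halves the Dobrushin coefficient, so it can be iterated. By (2) and (6), the $j$th further halving costs at most $C(e^{\Gamma/(2\cdot4^j)}+(1+\Gamma)^3/64^j)$ layers. Shrinking the diameter by a factor $\epsilon$ therefore takes $O(T^*+\log(1/\epsilon))$ layers.

## 4 APPLICATIONS OF THE DEPTH LAW

**Low Temperature.** The worst case over inputs can be computed for each individual weight matrix.

**Corollary 4.1.** *Fix $W$ and let $\lambda=\lambda_{\max}(S)$. Let $T_W(t)$ be the supremum of $T$ for the weights $tW$, over inputs of any length with diameter at most one. As $t\to\infty$,*
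$$T_W(t)=(1+o(1))\frac{e^{t\lambda/2}}{2\tau t\lambda}\quad\text{if }\lambda>0,\qquad\qquad T_W(t)=O\Big(\frac t{\log t}\Big)\quad\text{if }\lambda\le0.$$
*In the second case, inputs of length $V$ have $T=O(\log V\log t)$. Here the constants also depend on $W$.*

When $\lambda>0$, neither the exponent nor the prefactor depends on $B$ or on the other eigenvalues of $S$. No input outlasts two tokens placed along the top eigenvector of $S$, to leading order.

**Untied Weights, Multiple Heads, and Normalization.** Consider the more general layers
$$F^{\ell+1}=\big(\rho I+\tau A_\ell+(1-\rho-\tau)N_\ell\big)F^\ell,\qquad \rho,\tau>0,\quad\rho+\tau\le1.\tag{8}$$
Here $A_\ell$ is a dot-product head with its own weights $W_\ell$ and bias. The row-stochastic matrix $N_\ell$ is arbitrary and may collect any other heads, including masked ones.

**Corollary 4.2.** *Suppose that $\|W_\ell\|\le w$ and that each $A_\ell$ has $G_{ij}\le\Gamma$ for all $i,j$.*

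*(i) The network (8) satisfies $\delta(F^L)\le2^{-\lfloor L/L_*\rfloor}\delta(F^0)$, with $L_*$ given by (6) for $\kappa=\max(1,w\,\delta(F^0)^2)$.*

*(ii) Suppose that the inputs are unit vectors whose convex hull has distance $c>0$ from the origin, and that tokens are rescaled to unit length after each layer. Then $\delta(F^L)\le c^{-1}2^{-\lfloor L/L_*\rfloor}\delta(F^0)$, with $(\rho,\tau,\kappa)$ in (6) replaced by $(c\rho,c\tau,\max(1,4w/c))$.*

One head per layer with a small metric therefore forces collapse at polynomial depth, whatever its circulation and whatever the other heads do. The hypothesis on $G_{ij}$ can be read from the attention maps.

## 5 EXTREMAL NETWORKS

The following examples have no biases. The first two give the lower bounds in Theorem 3.4.

**Proposition 5.1 (pure metric).** *For $n=1$, $W=1$, and the two tokens $\pm\sqrt\Gamma/2$, the height and spread both equal $\Gamma$, and $T\ge(1-o(1))e^{\Gamma/2}/(2\tau\Gamma)$ as $\Gamma\to\infty$.*

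The second example nests $m$ games of rock–paper–scissors. Each layer uses up the circulation of one game, and attention then passes to the next.

**Proposition 5.2 (pure circulation).** *For all sufficiently large $m$, there is a network (1) with skew-symmetric $W$ and $V=3^m$ for which $\Gamma=0$, $\kappa\le36m\log m/(\tau(1-\tau))$, and $T\ge m$.*

In particular, circulation can delay collapse for $\log_3V$ layers. The last example shows that the depth law fails without the skip connection.

**Proposition 5.3 (no skip connection).** *For $\tau=1$, there are networks with three tokens, $\Gamma=0$, arbitrarily large $\kappa$, and $T\ge e^{\kappa/16}/8$.*

Skip connections are usually regarded as protection against collapse. For heads dominated by circulation, the skip connection in (1) instead reduces the worst-case depth from exponential to sublinear in $\kappa$.

## 6 CONCLUSION

The three normal coordinates have different effects on the worst-case oversmoothing depth. The metric contributes order $e^{\Gamma/2}/\Gamma$ layers, the circulation contributes at most order $\kappa/\log\kappa$, and the key offset does not enter the bounds. This helps explain why symmetric diffusion models can predict the slow collapse of heads that are far from symmetric.

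The results do not cover general value matrices or feed-forward blocks, and the distinguished head must act on the complete graph. For layer-dependent weights, the exponent $\Gamma/2$ is sharp, but the additive term is only located between $\kappa/\log\kappa$ and $\kappa^3$.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been independently reviewed or machine-checked, and no experiments were run.

## A OMITTED PROOFS

When a layer is fixed, we drop its index and write $A_i$, $M_i$ for the rows of its matrices. We put $\sigma=\tau(1-\tau)$ and $\Psi(g)=e^{g/2}/(2\tau g)$. The function $\Psi$ is convex on $(0,\infty)$ and increasing on $[2,\infty)$, with
$$\Psi'(g)=\Big(1-\frac2g\Big)\frac{e^{g/2}}{4\tau g}.$$

### A.1 SECTION 2

*Proof of Lemma 2.1.* The first inequality is the Bretagnolle–Huber inequality. For the second, assume $t=\mathrm{TV}(p,q)>0$. Let $\alpha+t$ and $\alpha$ be the masses that $p$ and $q$ give to $\{k:p_k>q_k\}$. By data processing and the convexity of $x\mapsto\log(1+t/x)$,
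$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\ge t\log\Big(1+\frac t\alpha\Big)+t\log\Big(1+\frac t{1-t-\alpha}\Big)\ge2t\log\frac{1+t}{1-t}.$$
The right side increases with $t$, which gives the second inequality and the monotonicity of $\gamma$.

Applying the first inequality to $(\frac{1+t}2,\frac{1-t}2)$ and its reversal gives $\gamma(x)\ge\frac12e^{-x/2}$. Finally, as $x\to\infty$ we have $x/2=(1-\gamma)\log\frac{2-\gamma}{\gamma}=\log\frac2\gamma+o(1)$. □

*Proof of Lemma 2.2.* Let $\bar q=\sum_kM_{ik}Q_k$. Then $[Mh(Q)]_i-h(MQ)_i=\sum_kM_{ik}\mathrm{KL}(Q_k\|\bar q)$. By Pinsker's inequality and $M\ge\rho I+\tau A$, this is at least
$$2\sum_kA_{ik}\big[\rho\,\mathrm{TV}(Q_i,\bar q)^2+\tau\,\mathrm{TV}(Q_k,\bar q)^2\big].$$
Since $\rho+\tau\le1$, we have $\rho x^2+\tau y^2\ge\rho\tau(x+y)^2$. The triangle inequality and Jensen's inequality now give the lower bound $2\rho\tau v_i^2$. □

### A.2 SECTION 3

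*Proof of Theorem 3.1.* Let $a$ be the recentered score at layer $\ell$. Since $M1=1$, the recentered score at layer $\ell+1$ is $MaM^\intercal$. Choose an optimal $u$ in (3) for $a$, and define the slack
$$s_{ij}=\Lambda(a)-a_{ij}-u_j+u_i\ge0,\qquad s(p,q)=\sum_{i,j}p_is_{ij}q_j.$$
Let $\pi$ be an optimal balanced distribution for $MaM^\intercal$, and let $\mathbb E$ average over $(i,j)\sim\pi$. The distribution $M^\intercal\pi M$ is also balanced, so the terms involving $u$ cancel when $s$ is summed against it. Therefore
$$\psi_\ell-\psi_{\ell+1}=\mathbb E\,s(M_i,M_j)\ge\sigma\,\mathbb E\,s(e_i,A_j)+\tau^2\,\mathbb E\,s(A_i,A_j)\ge0.\tag{9}$$
This proves monotonicity. We now bound the two terms.

Recentering changes the score only by a function of the row and a function of the column. Hence $\log A_{ik}=-s_{ik}+g_i+c_k$ for some vectors $g,c$, and
$$\mathrm{KL}(A_j\|A_i)=s(e_i,A_j)-s(e_j,A_j)+g_j-g_i.$$
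Put $\bar k=\mathbb E\,\mathrm{KL}(A_j\|A_i)$. Since $\pi$ is balanced and $s\ge0$, we obtain $\mathbb E\,s(e_i,A_j)\ge\bar k$.

Next, let $o=\mathrm{ov}(A_i,A_j)$, and let $r$ be the probability vector $\min(A_i,A_j)/o$. The point $x=\sum_kr_kf_k^\ell$ lies in $\operatorname{conv}F^0$, so
$$s(A_i,A_j)\ge o^2s(r,r)=o^2\big(\Lambda(a)-(x-z)^\intercal S(x-z)\big)\ge o^2\psi_\ell.$$
The skew part of $W$ has dropped out here. If $\psi_\ell\ge0$, then Lemma 2.1, Jensen's inequality, and (9) give
$$\psi_\ell-\psi_{\ell+1}\ge\sigma\bar k+\tfrac14\tau^2e^{-2\bar k}\psi_\ell.$$
If $\bar k\ge\frac14\log(1+\psi_\ell)$, the first term suffices. Otherwise the second term is at least $\frac14\tau^2\psi_\ell/\sqrt{1+\psi_\ell}\ge\frac14\tau^2\log(1+\psi_\ell)$. □

*Proof of Theorem 3.2.* We treat the two terms in the minimum separately.

**The bound independent of $V$.** We may assume $\kappa>1$. For every $z\in\operatorname{conv}F^0$ we have $\psi_0\le\kappa$. Let $c=\tau^2(1-\tau)/4$. By Theorem 3.1, each layer lowers $\psi$ by at least $\frac c2\log(1+\kappa)$ while $\psi>\sqrt\kappa$, and by at least $c\log2$ while $\psi>1$. Thus, once $L\ge C(1+\kappa/\log(2+\kappa))$,
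$$\Lambda_L(z)\le\Gamma+1\qquad\text{for all }z\in\operatorname{conv}F^0.$$

Given $x,y,x',y'\in\operatorname{conv}F^L$, put $z=\frac12(y+y')$, $z_1=\frac12(x+y')$, and $z_2=\frac12(y+x')$. Let $r_0,r_1,r_2$ be probability vectors representing $z,z_1,z_2$ as averages of the tokens at layer $L$. The distribution $\frac13(r_0r_1^\intercal+r_1r_2^\intercal+r_2r_0^\intercal)$ is balanced. Against the score recentered at $z$, its first and last terms contribute zero. Hence
$$\Gamma+1\ge\Lambda_L(z)\ge\tfrac13(z_1-z)^\intercal W(z_2-z)=\tfrac1{12}(x-y)^\intercal W(x'-y').$$
This gives $\kappa(F^L)\le12(\Gamma+1)$.

**The bound logarithmic in $V$.** Fix a layer $\ell$. Let $m_i=\sum_kA_{ik}f_k$ and $v_i=v_i^\ell=\sum_kA_{ik}\mathrm{TV}(P_i^\ell,P_k^\ell)$. Pairing $m_i-f_i$ through $W$, on either side, with a difference of points of $\operatorname{conv}F^0$ gives at most $\kappa v_i$ in absolute value. In particular,
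$$\mathrm{KL}(A_i\|A_j)+\mathrm{KL}(A_j\|A_i)=(f_i-f_j)^\intercal W(m_i-m_j)\le\Gamma+\kappa(v_i+v_j).$$
For any $i,j,k,l$, it follows that
$$\begin{aligned}(f_i-f_j)^\intercal W(m_k-m_l)&=\mathrm{KL}(A_k\|A_j)-\mathrm{KL}(A_k\|A_i)-\mathrm{KL}(A_l\|A_j)+\mathrm{KL}(A_l\|A_i)\\&\le2\Gamma+\kappa(v_i+v_j+v_k+v_l).\end{aligned}$$
The updated token is $f_i^{\ell+1}=f_i+\tau(m_i-f_i)=m_i-(1-\tau)(m_i-f_i)$. Replacing one side of the pairing at a time yields
$$(f_i^{\ell+1}-f_j^{\ell+1})^\intercal W(f_k^{\ell+1}-f_l^{\ell+1})\le2\Gamma+2\kappa(v_i+v_j+v_k+v_l).\tag{10}$$

The maximum defining $\kappa(F^L)$ is attained at four tokens $i_1,\dots,i_4$. Put $\nu_r^\ell=e_{i_r}^\intercal M_{L-1}\cdots M_\ell$, so that token $i_r$ at layer $L$ is the $\nu_r^{\ell+1}$-average of the tokens at layer $\ell+1$. Averaging (10) over the product of these four distributions gives
$$\kappa(F^L)\le2\Gamma+2\kappa\sum_{r=1}^4\sum_i\nu_r^{\ell+1}(i)\,v_i^\ell\qquad(0\le\ell<L).$$
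Apply Lemma 2.2 with $Q=P^\ell$ and uniform $\mu$, so that $0\le h\le\log V$. Since $\nu_r^{\ell+1}M_\ell=\nu_r^\ell$, the inequalities telescope to
$$\sum_{\ell<L}\sum_i\nu_r^{\ell+1}(i)\,(v_i^\ell)^2\le\frac{\log V}{2\sigma}.$$
Averaging over $\ell$ and using Cauchy–Schwarz, we get $\kappa(F^L)\le2\Gamma+8\kappa\sqrt{\log V/(2\sigma L)}$.

For $L=\lceil128\sigma^{-1}\log V\rceil$, this is at most $2\Gamma+\kappa/2$. The height never increases, so the argument can be restarted. After $\lceil\log_2(2+\kappa)\rceil$ such blocks, the spread is at most $4\Gamma+1$. □

*Proof of Theorem 3.3.*

**Step 1: the divergence between two rows.** Fix $\ell,i,j$, and let $r_k=\log(A_{ik}/A_{jk})$. By (4), $r_i-r_j\le\Gamma$ and $|r_k-r_l|\le\kappa d_\ell(k,l)$. Therefore
$$\mathrm{KL}(A_i\|A_j)+\mathrm{KL}(A_j\|A_i)=\sum_k(A_{ik}-A_{jk})r_k\le\Gamma+\kappa\sum_k\big(A_{ik}d_\ell(i,k)+A_{jk}d_\ell(j,k)\big).\tag{11}$$
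Some $r_l$ is nonpositive, so we also have $A_i\le e^\kappa A_j$ entrywise.

**Step 2: an entropy bound independent of $V$.** The matrices $R_\ell=M_\ell-\tau A_\ell$ are nonnegative, with row sums $1-\tau$. Iterating $P^{\ell+1}=R_\ell P^\ell+\tau A_\ell P^\ell$ gives
$$P^{L_0}=R_{L_0-1}\cdots R_0+\sum_{t<L_0}\tau R_{L_0-1}\cdots R_{t+1}A_tP^t.$$
Let $\chi=(1-\tau)^{L_0}\le\varepsilon/(4\kappa)$. Write the sum over $t$ as $(1-\chi)Q^{L_0}$, so that $Q^{L_0}$ is row-stochastic. By Step 1, each row of $A_tP^t$ is at most $e^\kappa$ times its first row. Hence each row of $Q^{L_0}$ is at most $e^\kappa\mu$, where $\mu$ is the probability vector
$$\mu=\frac1{1-\chi}\sum_{t<L_0}\tau(1-\tau)^{L_0-1-t}(A_tP^t)_1.$$

For $\ell\ge L_0$, put $Q^{\ell+1}=M_\ell Q^\ell$. The rows remain at most $e^\kappa\mu$, so $h_i^\ell=\mathrm{KL}(Q_i^\ell\|\mu)$ lies in $[0,\kappa]$. Moreover, $P^\ell-(1-\chi)Q^\ell$ is nonnegative with row sums $\chi$, so $d_\ell(i,k)\le\mathrm{TV}(Q_i^\ell,Q_k^\ell)+\chi$. With $v_i=\sum_kA_{ik}\mathrm{TV}(Q_i^\ell,Q_k^\ell)$, inequality (11) becomes
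$$\mathrm{KL}(A_i\|A_j)+\mathrm{KL}(A_j\|A_i)\le\Gamma+\tfrac\varepsilon2+\kappa(v_i+v_j).\tag{12}$$

**Step 3: a contracting potential.** Let $\eta=4p\kappa^2/(\rho\varepsilon^2)$, and define
$$E_\ell(i,j)=d_\ell(i,j)+\eta\,(h_i^\ell+h_j^\ell-2\kappa),\qquad Z_\ell=\max\{0,\max_{i,j}E_\ell(i,j)\}.$$
Then $Z_\ell\le1$ and $E_\ell(k,k)\le0$. Let $(k,l)$ be a maximal coupling of $M_i$ and $M_j$. It has $k=l$ with probability at least $\tau\,\mathrm{ov}(A_i,A_j)$. Convexity of total variation and Lemma 2.2 give
$$\begin{aligned}E_{\ell+1}(i,j)&\le\mathbb E\,E_\ell(k,l)-2\eta\rho\tau(v_i^2+v_j^2)\\&\le\big(1-\tau\,\mathrm{ov}(A_i,A_j)\big)Z_\ell-\eta\rho\tau(v_i+v_j)^2.\end{aligned}$$
If $\kappa(v_i+v_j)\le\varepsilon/2$, then $\mathrm{ov}(A_i,A_j)\ge p$ by (12) and Lemma 2.1. Otherwise the subtracted term is at least $\tau p\ge\tau pZ_\ell$. In both cases $E_{\ell+1}(i,j)\le(1-\tau p)Z_\ell$. Thus $Z_L\le(1-\tau p)^{L-L_0}$, and (5) follows from $\mathrm{Dob}(P^L)\le Z_L+2\eta\kappa$.

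**Step 4: iteration.** Take $\varepsilon=1$ and $p=\min\{\frac12e^{-(\Gamma+1)/2},\rho/(32\kappa^3)\}$. Both terms in (5) are at most $\frac14$ once $L\ge L_0+(\tau p)^{-1}\log4$. This holds for $L=L_*$ if $C_0$ is large enough.

Right multiplication by a stochastic matrix does not increase the distance between rows. So (4) remains true when the rollout is restarted at any layer. Submultiplicativity of $\mathrm{Dob}$ now gives (6). □

*Proof of Theorem 3.4.* By Theorem 3.2, after $C\,D(\kappa,V)$ layers the spread is at most $\bar\kappa=12(\Gamma+1)$. If $\Gamma$ is bounded, (6) gives (7). Suppose then that $\Gamma\to\infty$. All error terms below depend only on $\Gamma$ and $\tau$.

Divide the remaining layers into blocks of length $L_1=\lceil\Gamma^6\rceil$. Consider a block that starts at height $g\in[\Gamma/2,\Gamma]$. Apply (5) with height $g$, spread $\bar\kappa$, $\rho=1-\tau$, $\varepsilon=1/\Gamma$, and
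$$p=\gamma(g+\varepsilon)=(2+o(1))e^{-g/2}.$$
Here $L_0=O(\log\Gamma)$, $pL_1=o(1)$, and the last term in (5) is $O(p\Gamma^5)=o(pL_1)$. The block therefore has Dobrushin coefficient at most $1-(1-o(1))\tau pL_1$. By (2), it ends at height at most
$$g-(4-o(1))\,\tau L_1\,g\,e^{-g/2}.$$
This guaranteed decrement is $o(1)$, and $\Psi'=(1+o(1))e^{g/2}/(4\tau g)$ along it. Hence each block that ends at height at least $\Gamma/2$ lowers $\Psi$ by at least $(1-o(1))L_1$.

The height thus falls below $\Gamma/2$ within $(1+o(1))\Psi(\Gamma)+L_1$ layers. By (6), another $O(e^{\Gamma/4}+\Gamma^3)$ layers bring the Dobrushin coefficient down to $\frac12$. Both additional terms are $o(\Psi(\Gamma))$, which proves (7).

The lower bound on $T^*$ follows from Propositions 5.1 and 5.2, together with $T\ge1$ for bounded parameters. Proposition 5.1 also shows that the constant is optimal. □

### A.3 SECTION 4

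*Proof of Corollary 4.1.* Apply (7) with $\Gamma=t\max(\lambda,0)$ and $\kappa=t\|W\|$. If $\lambda>0$, take the tokens $\pm v/2$, where $v$ is a unit eigenvector of $S$ for $\lambda$. Since $v^\intercal Bv=0$, they evolve as in Proposition 5.1 with $\Gamma=t\lambda$. □

*Proof of Corollary 4.2.* The second logarithm in (4) is at most $w\,|f_i^\ell-f_j^\ell|\,|f_k^\ell-f_l^\ell|$. In case (i), this is at most $w\,\delta(F^0)^2d_\ell(k,l)$, so (6) and (2) apply.

In case (ii), let $M_\ell$ be the matrix in (8). We construct stochastic matrices $\tilde M_\ell$, with rollout $\tilde P^\ell$, such that $f_i^\ell=x_i^\ell/|x_i^\ell|$ for the rows $x_i^\ell$ of $\tilde P^\ell F^0$. Given this representation at layer $\ell$, we have $c\le|x_i^\ell|\le1$. The representation then holds at layer $\ell+1$ with
$$\tilde M_{ij}=\frac{M_{ij}/|x_j^\ell|}{\sum_kM_{ik}/|x_k^\ell|}\ge cM_{ij}.$$
Thus $\tilde M_\ell\ge c\rho I+c\tau A_\ell$. The inequality $\big|x/|x|-y/|y|\big|\le|x-y|/\sqrt{|x||y|}$ gives
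$$|f_k^\ell-f_l^\ell|\le c^{-1}\delta(F^0)\,\mathrm{TV}(\tilde P_k^\ell,\tilde P_l^\ell).$$
All diameters are at most $2$, so (4) holds with $\kappa=\max(1,4w/c)$. Apply (6) to $\tilde M_\ell$ and use the last display once more. □

### A.4 SECTION 5

*Proof of Proposition 5.1.* The tokens remain opposite. Their squared distance $g_\ell$ satisfies $g_0=\Gamma$ and
$$g_{\ell+1}=g_\ell\Big(1-\frac{2\tau}{1+e^{g_\ell/2}}\Big)^2\ge g_\ell-4\tau g_\ell e^{-g_\ell/2}.$$
By convexity, $\Psi(g_\ell)-\Psi(g_{\ell+1})\le\Psi'(g_\ell)(g_\ell-g_{\ell+1})\le1$. For large $\Gamma$ we have $2\le(1-\tau)^2\Gamma/4\le g_T\le\Gamma/4$. Hence $T\ge\Psi(\Gamma)-\Psi(\Gamma/4)=(1-o(1))\Psi(\Gamma)$. □

*Proof of Proposition 5.2.*

**The network.** Index tokens by $x\in\mathbb Z_3^m$, writing $\mathbb Z_3=\{0,1,-1\}$. The *level* of $x$ is the largest $k$ with $x_k\ne0$, and $x=0$ has level $0$. Put
$$q=3\log m,\qquad R=3qm/\sigma,\qquad R_k=R-qk>0\quad(1\le k\le m),\qquad\epsilon=104/m^3.$$
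Take $m$ large enough that $4Rm\epsilon\le1$ and $m\epsilon\le\frac1{10}$. Let $w(0)=0$, and let $w(x)=x_kR_k$ when $x$ has level $k\ge1$. The tokens are
$$f_x^0=(e_x,\ 2\cdot\mathbf 1\{x_m=0\})\in\mathbb R^{V+1}.$$
Let $W_{xy}=w(y-x)$, with zero last row and column. Then $W$ is skew-symmetric, so $\Gamma=0$. Also $\kappa\le4R=36m\log m/\sigma$ and $\delta(F^0)=\sqrt6$.

By induction, each head is translation invariant: $(A_\ell)_{xy}=\alpha_\ell(y-x)$, where $\alpha_\ell\propto e^{w_\ell}$ and
$$w_\ell(x)=\mathbb E\,w\Big(x+\sum_{t<\ell}(\xi_t'-\xi_t)\Big).$$
Here the steps $\xi_t,\xi_t'$ are independent, with law $(1-\tau)\delta_0+\tau\alpha_t$.

**Layer $\ell$ acts at level $\ell+1$.** Let $X_\ell$ be the set of the $3^\ell$ elements of level $\ell+1$ with $x_{\ell+1}=1$. We claim that $\alpha_\ell(X_\ell)\ge1-\epsilon$ for $0\le\ell<m$.

Assume the claim for all $t<\ell$. Define $\tilde w_\ell$ like $w_\ell$, but with each $\alpha_t$ conditioned on $X_t$. Each of the $2\ell$ step distributions changes by at most $\epsilon$ in total variation, so $|w_\ell-\tilde w_\ell|\le4Rm\epsilon\le1$.

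The conditioned steps have level at most $\ell$. Therefore $\tilde w_\ell(x)=w(x)$ whenever $x$ has level greater than $\ell$.

Now let $x$ have level at most $\ell$, with $\ell\ge1$. Only $\xi'_{\ell-1}-\xi_{\ell-1}$ affects coordinate $\ell$, and it shifts that coordinate by each element of $\mathbb Z_3$ with probability at least $\sigma$. So with probability at least $\sigma$ the coordinate becomes $-1$, and $w$ is negative. Hence
$$\tilde w_\ell(x)\le(1-\sigma)R=R-3qm\le R_{\ell+1}-q.$$
The same bound holds for $\ell=0$ and $x=0$, and for elements of level $\ell+1$ with $x_{\ell+1}=-1$. These cases account for $2\cdot3^\ell$ elements.

For $j\ge1$, there are at most $2\cdot3^{\ell+j}$ elements of level $\ell+1+j$, and each has $\tilde w_\ell\le R_{\ell+1}-qj$. On $X_\ell$ we have $\tilde w_\ell=R_{\ell+1}$. Since $3e^{-q}\le\frac12$,
$$\frac{1-\alpha_\ell(X_\ell)}{\alpha_\ell(X_\ell)}\le e^2\Big(2e^{-q}+2\sum_{j\ge1}(3e^{-q})^j\Big)\le14e^2e^{-q}\le\epsilon.$$
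This proves the claim.

**The diameter.** Let $\ell\le m-1$. With probability at least $1-m\epsilon$, none of $\xi_0,\dots,\xi_{\ell-1}$ changes coordinate $m$. The last feature of $f_x^\ell$ is therefore at least $2(1-m\epsilon)$ when $x_m=0$, and at most $2m\epsilon$ otherwise. So $\delta(F^\ell)\ge1.6>\sqrt6/2$, and $T\ge m$. □

*Proof of Proposition 5.3.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi i/3}$. Take the tokens $1,\omega,\omega^2$ and a skew-symmetric $W$ that gives each token the score $R_0>0$ toward its successor. Then $\Gamma=0$ and $R_0\le\kappa\le4R_0$.

When the current score is $R$, a layer multiplies all tokens by
$$\mu=\frac{1+e^R\omega+e^{-R}\bar\omega}{1+e^R+e^{-R}},\qquad|\mu|\ge1-4e^{-R},$$
and multiplies $R$ by $|\mu|^2$. Before layer $T$ we have $R\ge R_0/4$. Hence $\frac12\ge1-4Te^{-R_0/4}$, which gives $T\ge e^{R_0/4}/8\ge e^{\kappa/16}/8$. □
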